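\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{claim}[theorem]{Claim}

\begin{document}

\title{Risk-Free Bidding in Sequential Auctions:\\ A Short Proof of the Tight XOS Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A bidder with a fractionally subadditive (XOS) valuation, worth $1$ on the set of all $m$ items, takes part in a first-price or second-price sequential auction against an adversary with budget $B\in(0,1)$. How much profit can she guarantee? Narayan, Rayaprolu and Vetta proved that, for the worst such valuation, the answer lies between $(1-\sqrt B)^2$ and $(1-\sqrt B)^2+1/\sqrt m$. Their upper bound takes several pages of induction and case analysis. We prove it by summing two arithmetic progressions, and the error term improves to $1/m$. The items are worth consecutive odd numbers, in decreasing order, and the adversary lowers his bid by $2$ after each win. Two short supplements, not needed for this proof, extend the upper bound to every additive valuation, with error the square root of the largest item value, and give the exact worst-case XOS guarantee for every $m$.
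\end{abstract}

\section{Introduction}

How much can a bidder be sure to earn in a sequential auction, if all she knows about her opponent is his budget? Narayan, Rayaprolu and Vetta~\cite{NRV} answered this question for XOS valuations. Normalize the bidder's value for all $m$ items to $1$, let the opponent have budget $B\in(0,1)$, and write $\mathcal P(XOS_m,B)$ for the profit she can guarantee under the least favourable XOS valuation. Their main result \cite[Theorems 4.1 and 4.2]{NRV} is
\begin{equation}\label{eq:nrv}
(1-\sqrt B)^2\ \le\ \mathcal P(XOS_m,B)\ \le\ (1-\sqrt B)^2+\frac1{\sqrt m}.
\end{equation}

The lower bound is easy. For the upper bound, they take $m$ items of equal value and bound the value of the game by induction on $m$. The argument uses three base cases, three ranges of the budget, and four technical claims about a carefully chosen bid.

Most of this difficulty disappears on a different instance. Let the item values decrease in arithmetic progression, and let the adversary lower his bid by the common difference whenever he wins. Then a win for the adversary does not change the gap between value and price, and a win for the bidder does not change the price. So the adversary's spending is bounded by one arithmetic progression and the bidder's profit by another, whatever the order in which they win.

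\subsection{Related Literature}

The model, the theorem and the lower-bound strategy of Section~\ref{ss:lb} are due to~\cite{NRV}, whose proof of the upper bound is the only earlier one we know. That paper also treats simultaneous auctions and subadditive valuations on identical items, which we do not revisit.

Sequential auctions with budgets have also been studied when the bidders aim to win as many items as possible. Huang, Devanur and Malec~\cite{HDM} analyze equilibria for two bidders and identical items. Fikioris, Kleinberg, Kolumbus, Mansour and Tardos~\cite{FKKMT} give a simple bid-update rule that secures a budget-proportional share of $T$ rounds, up to $O(\sqrt T)$, against any budget-respecting opponents. Their rule also lowers the bid in response to payments, but it has a different objective and a different analysis. Choosing a bid so that winning and losing are equally good, as we do in Section~\ref{ss:exact}, is a standard device in bidding games~\cite{LLPSU} and is also used in~\cite{NRV}.

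\subsection{Overview and Results}

Section~\ref{s:model} gives the model, and Section~\ref{s:example} shows the idea on three items. Section~\ref{s:xos} contains the complete proof of~\eqref{eq:nrv}, with $1/m$ in place of $1/\sqrt m$. As in~\cite{NRV}, the hard instance is additive, the adversary is deterministic, and the result holds for both first-price and second-price auctions.

Section~\ref{s:further} contains two supplements. The proof in~\cite{NRV} shows that items of equal value satisfy the upper bound in~\eqref{eq:nrv}. We recover this fact in Section~\ref{ss:additive}, as a special case of a bound for all additive valuations. In Section~\ref{ss:exact} we compute $\mathcal P(XOS_m,B)$ exactly, which shows that for fixed $B\in(0,1)$ the error has order $1/m$.

\section{The Model}\label{s:model}

\subsection{Sequential Auctions and Valuation Functions}

The items $I=\{a_1,\dots,a_m\}$ are sold in this order, one per round, to Bidder~1 or to an adversary. Bids are nonnegative, the higher bid wins, and ties are broken arbitrarily. We use only one property of the payment rule, which first-price and second-price auctions share:
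\begin{center}
\emph{The winner pays at least the losing bid and at most the winning bid. The loser pays nothing.}
\end{center}
Bidder~1 has a valuation $v:2^I\to\mathbb R_{\ge0}$, and her \emph{profit} is the value of the set she wins minus her payments. The valuation is \emph{additive} if $v(S)=\sum_{a\in S}v(a)$ for all $S$. It is \emph{XOS} if it is the pointwise maximum of finitely many nonnegative additive functions. It is \emph{normalized} if $v(I)=1$. We write $z_+=\max(z,0)$.

\subsection{Bidding against an Adversary}

The adversary knows $v$, starts with budget $B\in(0,1)$, and may never bid more than his unspent budget. Bidder~1 knows $B$, and both players see the results of past rounds. Her \emph{guaranteed profit} is the supremum, over her strategies, of the infimum of her profit over his. The \emph{risk-free profitability} $\mathcal P(XOS_m,B)$ is the infimum of the guaranteed profit over all normalized XOS valuations on $m$ items.

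Every strategy below is deterministic and achieves its bound on every play. The bounds therefore remain valid if the opponent randomizes or knows the strategy in advance.

\section{Example: Three Items in Arithmetic Progression}\label{s:example}

Before normalization, let three items be worth $5$, $3$ and $1$, and give the adversary a budget of $4$. He bids $3$ until he wins an item, then $1$ until he wins another, and then $0$. He spends at most $3+1=4$.

Consider the first item that Bidder~1 wins. It earns her at most $5-3$ if it is $a_1$, at most $3-1$ if it is $a_2$, and at most $1$ if it is $a_3$. Waiting does not help her, because the values fall as fast as the price. In the same way, a second or third win earns her at most $0$. Her profit is therefore at most $2$.

\section{Tight Bounds for XOS Valuation Functions}\label{s:xos}

\subsection{The XOS Lower Bound}\label{ss:lb}

For completeness we include the lower bound, with its proof from~\cite{NRV}.

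\begin{theorem}[\cite{NRV}]\label{thm:lb}
For all $m\ge1$ and $B\in(0,1)$, we have $\mathcal P(XOS_m,B)\ge(1-\sqrt B)^2$.
\end{theorem}

\begin{proof}
Since $v$ is XOS, there is a nonnegative additive $\gamma\le v$ with $\gamma(I)=1$. Bidder~1 bids $\sqrt B\,\gamma(a)$ on each item $a$. If she wins the set $S$, the adversary has paid at least $\sqrt B\,(1-\gamma(S))$. This is at most $B$, so $\gamma(S)\ge1-\sqrt B$. Her profit is at least $\gamma(S)-\sqrt B\,\gamma(S)\ge(1-\sqrt B)^2$.
\end{proof}

\subsection{The XOS Upper Bound}\label{ss:ub}

\begin{theorem}\label{thm:ub}
For all $m\ge1$ and $B\in(0,1)$, there is a normalized additive valuation on $m$ items for which the adversary can hold Bidder~1 to a profit of at most $(1-\sqrt B)^2+1/m$. Hence
\[
\mathcal P(XOS_m,B)\ \le\ (1-\sqrt B)^2+\frac1m .
\]
\end{theorem}

\begin{proof}
Multiply all amounts by $m^2$, and let the items be worth $2m-1,\,2m-3,\,\dots,\,1$ in the order of sale. These values sum to $m^2$. Put $x=m\sqrt B$ and $y=m-x$, so that the budget is $x^2$. The adversary keeps a number $p$, which starts at $2x-1$ and drops by $2$ each time he wins. He always bids $p_+$.

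\medskip\noindent\texttt{Budget.}
His past payments and his current bid total at most the sum of the positive terms of $2x-1,\,2x-3,\,\dots$. If there are $n$ such terms, their sum is $2xn-n^2\le x^2$. So his bids are feasible.

\medskip\noindent\texttt{Profit.}
Call the value of the current item minus $p$ the \emph{margin}. Bidder~1 must pay at least $p$ to win the item, so it earns her at most the margin. The margin starts at $2y$. When the adversary wins, the value and $p$ both drop by $2$, so the margin is unchanged. When Bidder~1 wins, the margin drops by $2$. So if she wins $q$ items, her profit is at most
\[
2y+(2y-2)+\dots+(2y-2q+2)\ =\ (2yq-q^2)+q\ \le\ y^2+m .
\]
Dividing by $m^2$ gives $(1-\sqrt B)^2+1/m$.
\end{proof}

Since $1/m\le1/\sqrt m$, this completes the proof of~\eqref{eq:nrv}. The hard instance is additive, so the same bounds hold for every class between the additive and the XOS valuations, including the submodular ones~\cite{LLN}. Without normalization, for total value $B_1$ and budget $0<B_2<B_1$, the bounds are $(\sqrt{B_1}-\sqrt{B_2})^2$ and $(\sqrt{B_1}-\sqrt{B_2})^2+B_1/m$.

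\section{Further Bounds}\label{s:further}

\subsection{The Upper Bound for Every Additive Valuation}\label{ss:additive}

In the proof of Theorem~\ref{thm:ub}, the square root of the unsold value falls by the same amount in each round. Allowing unequal steps handles every additive valuation.

\begin{theorem}\label{thm:additive}
Let $B\in(0,1)$, and let $v$ be a normalized additive valuation in which each item is worth at most $\mu$. Then the adversary can hold Bidder~1 to a profit of at most $(1-\sqrt B)^2+\sqrt\mu$. In particular, for $m$ items of equal value he can hold her to $(1-\sqrt B)^2+1/\sqrt m$.
\end{theorem}

\begin{proof}
Let $r_t=\sqrt{v(\{a_t,\dots,a_m\})}$, with $r_{m+1}=0$, and let $\delta_t=r_t-r_{t+1}$. Then $\sum_t\delta_t=1$ and $v(a_t)=2\delta_tr_t-\delta_t^2\ge\delta_t^2$, so $0\le\delta_t\le\sqrt\mu$.

The adversary keeps two numbers, initially $x=\sqrt B$ and $y=1-\sqrt B$. After round $t$ he subtracts $\delta_t$ from $x$ if he won, and from $y$ if he lost. Thus $x+y=r_t$ at the start of round $t$. In that round he bids
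\[
(x_+)^2-\big((x-\delta_t)_+\big)^2\ =\ \int_{x-\delta_t}^{x}2s_+\,ds\ \ge\ \int_{x-\delta_t}^{x}2s\,ds\ =\ 2\delta_tx-\delta_t^2 .
\]
His unspent budget always remains at least $(x_+)^2$, so this bid is feasible. If Bidder~1 wins round $t$, she earns at most
\[
v(a_t)-(2\delta_tx-\delta_t^2)\ =\ 2\delta_ty\ =\ y^2-(y-\delta_t)^2+\delta_t^2 .
\]
The differences $y^2-(y-\delta_t)^2$ telescope over the rounds she wins. Her profit is therefore at most $(1-\sqrt B)^2+\sum_t\delta_t^2\le(1-\sqrt B)^2+\sqrt\mu$.
\end{proof}

For items of equal value and $1/m^2\le B\le (m-1)/m$, the opening bid above is the one found in~\cite{NRV}. What is new in this case is the telescoping analysis, which needs no division into budget ranges.

\subsection{The Exact Risk-Free Profitability}\label{ss:exact}

Finally, we show that an arithmetic progression is exactly the worst case.

\begin{theorem}\label{thm:exact}
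For all $m\ge1$ and $B\in(0,1)$,
\[
\mathcal P(XOS_m,B)\ =\ \max_{k\in\{1,\dots,m\}}\ (m+1-k)\left(\frac1m-\frac Bk\right),
\]
and the worst case is attained by additive item values proportional to $m,m-1,\dots,1$.
\end{theorem}

The lower bound comes from the following claim. For identical items it is the familiar observation that an opponent with budget less than $b$ cannot win $k$ times against bids of $b/k$; compare~\cite[Proposition 3.1]{HDM} and~\cite[Section 5.1]{NRV}.

\begin{claim}\label{clm:exact}
Suppose Bidder~1 has an additive valuation of total value $V$ on $m$ items, and the adversary's budget is less than $b$. Then for each $k\in\{1,\dots,m\}$ she can guarantee $(m+1-k)(V/m-b/k)$.
\end{claim}

\begin{proof}
We use induction on $m$. If $k=1$, she bids $b$ on every item and earns at least $V-mb$. This covers $m=1$.

Now let $2\le k\le m$. Put $j=m+1-k$ and $\phi=V/m-b/k$, so that her target is $j\phi$. Let $w$ be the value of the first item, and let $W=(V-w)/(m-1)$. She bids $p_+$ on the first item, where $p=b-(k-1)(W-\phi)$.

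\medskip\noindent\texttt{Case 1:} She loses, or $p<0$.
Her profit in this round is nonnegative, and the adversary has less than $b-p$ left. The claim for $(m-1,k-1)$ gives her a further $j\big(W-\frac{b-p}{k-1}\big)=j\phi$.

\medskip\noindent\texttt{Case 2:} She wins, and $p\ge0$.
She earns at least $w-p$ in this round. She can earn a further $(j-1)(W-b/k)$, by the claim for $(m-1,k)$ if $j>1$ and by bidding zero if $j=1$. Since $j+k-1=m$, the total is
\[
w-p+(j-1)\Big(W-\frac bk\Big)\ =\ w+(m-1)W-\frac{mb}{k}-(k-1)\phi\ =\ m\phi-(k-1)\phi\ =\ j\phi .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
For the lower bound, apply Claim~\ref{clm:exact} to the additive function $\gamma\le v$ from the proof of Theorem~\ref{thm:lb}, and let $b$ decrease to $B$.

For the upper bound, multiply all amounts by $V=m(m+1)/2$ and let the items be worth $m,m-1,\dots,1$. Write the budget as $BV=k(k-1)/2+k\theta$, with $k\in\{1,\dots,m\}$ and $0<\theta\le1$, and put $j=m+1-k$. The adversary plays as in Theorem~\ref{thm:ub}, except that $p$ starts at $k-1+\theta$ and drops by $1$ after each of his wins. The positive terms of this progression sum to $BV$, so his bids are feasible. The margin starts at $j-\theta$, is unchanged when he wins, and drops by $1$ when Bidder~1 wins. Her profit is therefore at most the sum of the nonnegative margins,
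\[
\sum_{i=1}^{j}(i-\theta)\ =\ j\left(\frac{m+1}{2}-\frac{BV}{k}\right)\ =\ V\cdot j\left(\frac1m-\frac Bk\right).\qedhere
\]
\end{proof}

To read off the size of the error, put $\kappa=\sqrt{m(m+1)B}$. Expanding both sides shows that
\[
(m+1-k)\left(\frac1m-\frac Bk\right)\ =\ \left(\sqrt{1+\tfrac1m}-\sqrt B\right)^2-\frac{(k-\kappa)^2}{mk}.
\]
For fixed $B\in(0,1)$ and large $m$, the choice $k=\lceil\kappa\rceil$ is at most $m$ and makes the last term $O(1/m^2)$. Consequently, for fixed $B$,
\[
\mathcal P(XOS_m,B)\ =\ (1-\sqrt B)^2+\frac{1-\sqrt B}{m}+O\!\left(\frac1{m^2}\right),
\]
so the error term in Theorem~\ref{thm:ub} has the right order.

\end{document}
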